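# A Short Proof of Agnostic PAC Learning of $k$-juntas Using $L_2$-Polynomial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heidari and Szpankowski (2023) proposed to learn $k$-juntas agnostically by fitting a least-squares polynomial on each set of $k$ coordinates and taking its sign. Their analysis passes through mean square estimation and VC theory. This paper gives a short, self-contained proof that invokes no concentration inequality and no uniform convergence. One quadratic shows that the sign of the fit minimizes the training error. The expectation of one product then shows that the excess loss reaches $\epsilon$ with probability at most $\binom dk2^{2^k}(1-\epsilon^2)^{n/2}$. This removes a logarithmic factor from their rate and also covers their Fourier algorithm.

The printed theorem needs two corrections, and we prove that both are necessary. The candidates must be compared after taking signs, as the original proof assumes. In addition, the confidence term must be doubled when the failure probability is extremely small.

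## I. Introduction

Least squares is cheap to compute, but a classifier is judged by its 0-1 loss, and the two objectives can disagree. Heidari and Szpankowski (2023), cited below as HS, studied this gap for $k$-juntas. These are the functions $\{-1,1\}^d\to\{-1,1\}$ determined by at most $k$ coordinates.

Their main result, Theorem 1, concerns a learner based on degree-$k$ regression with running time $O(nd^{\Theta(k)})$ on $n$ samples. It asserts that under every distribution, with probability at least $1-\delta$, the learner's loss is at most

$$
\mathrm{opt}+O\Big(\sqrt{\frac mn\log\frac nm}\Big)+\sqrt{\frac{\log(1/\delta)}{2n}},\qquad m=2^k+k\log d. \tag{1}
$$

Here $\mathrm{opt}$ is the loss of the best $k$-junta. Our aim is to prove this result from first principles, as briefly as possible.

### A. Summary of the Contributions

**An elementary proof:** We establish the following statement.

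**Theorem 1 (abbreviated).** *Degree-$k$ least-squares regression (Algorithm 1) agnostically PAC learns $k$-juntas from $n\ge\frac{2}{\epsilon^2}\big(2^k+k\log d+\log\frac1\delta\big)$ samples, in time $O(nd^k)$.*

The entire proof is in Sections III-A to III-C. Its probabilistic part uses only that expectations add, and that they multiply under independence. The work usually done by a tail inequality is done by the identity $(1+\epsilon)(1-\epsilon)=1-\epsilon^2$.

**Two corrections:** Read literally, the theorem of HS is false in two respects.

1. Their pseudocode selects the subset whose polynomial has the least square loss. Their proof analyzes the subset whose *rounded* polynomial has the least loss. We follow their proof, because the other rule is not an agnostic learner (Proposition 1).
2. No learner satisfies (1) for all $\delta$ with an absolute implied constant (Proposition 2). We prove (1) as printed whenever $\log(1/\delta)=O(m\log(n/m))$. For all $\delta$ we prove it with the last term doubled, and no smaller factor is possible.

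### B. Related Works

**Mean square estimation and VC theory.** HS express the optimal 0-1 loss through the 1-norm of a conditional expectation, and bound the loss of a rounded estimator by a cubic in its estimation error. They apply these results to the empirical distribution and then invoke the VC generalization bound. The cubic estimate can be bypassed, since its argument vanishes in this application, but the VC theorem remains.

**Majority votes and Hoeffding's inequality.** The simplest proof we can assemble from the literature has two parts.

- On a fixed set of coordinates, majority votes minimize the training error. This is the classical histogram rule (Devroye, Györfi and Lugosi, 1996). Arpe and Mossel (2008, Section 5) use it to learn juntas agnostically from random walks. Gopalan, Kalai and Klivans (2008) give a Fourier description of the best such junta under the uniform distribution.
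- Empirical risk minimization learns any finite class, by Hoeffding's inequality and a union bound (Shalev-Shwartz and Ben-David, 2014, Chapter 4).

This route already gives the rate in Theorem 1, and we do not claim that rate as new. Our Lemma 1 is its first part, phrased for least squares. The simplification is in the second part. Hoeffding's inequality rests on a convexity bound for a moment generating function, a second-order estimate of its logarithm, and an optimization over a parameter. Lemma 2 needs none of these steps and gives a smaller failure probability. Table I compares the three arguments.

*Table I. Proofs that least squares learns $k$-juntas.*

| Proof | Training error | Imported theorem | Excess loss, fixed $\delta$ |
|---|---|---|---|
| HS | mean square estimation | VC generalization bound | $O(\sqrt{(m/n)\log(n/m)})$ |
| Textbook route | majority votes | Hoeffding's inequality | $O(\sqrt{m/n})$ |
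| This paper | majority votes | none | $O(\sqrt{m/n})$ |

**Products of linear factors.** The weights in Lemma 2 are of a kind familiar from betting (Kelly, 1956), online prediction (Cesa-Bianchi, Mansour and Stoltz, 2007) and mean estimation (Waudby-Smith and Ramdas, 2024). Their use here is a variant of the method of Chernoff (1952). The quantity $(1-\epsilon^2)^{n/2}$ is the classical Bhattacharyya bound for a majority of biased coins. Hendel and Feder (2024) also count the samples on which just one of two hypotheses errs, and derive distribution-dependent exponents by the method of types.

## II. Formulations and Main Results

**Model:** We work in the agnostic model of Kearns, Schapire and Sellie (1994). The samples $(\mathbf x(i),y(i))$, $i=1,\dots,n$, are drawn independently from an arbitrary distribution $D$ on $\{-1,1\}^d\times\{-1,1\}$. A predictor $h$ has loss $\mathcal L_D(h)=\mathbb P\{Y\ne h(\mathbf X)\}$. A *mistake* of $h$ is an index $i$ with $h(\mathbf x(i))\neq y(i)$.

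**Notation:** Throughout, $1\le k\le d$, $[d]=\{1,\dots,d\}$, logarithms are natural, and $\operatorname{sign}[0]=1$. A $k$-junta is specified by $k$ coordinates and a truth table, so the number of $k$-juntas is at most

$$
M=\binom dk2^{2^k}.
$$

Note that $\log M\le m$.

### A. Warm-Up

Suppose first that some junta has zero loss, and recall the argument of Blumer et al. (1987). Give each junta weight one, and set its weight to zero at its first mistake. A junta with loss at least $\epsilon$ has expected final weight at most $(1-\epsilon)^n$. A junta that fits the sample keeps weight one. Hence a learner that returns such a junta fails with probability at most $M(1-\epsilon)^n$.

In the agnostic setting even the best junta makes mistakes, so we soften the rule. We multiply a junta's weight by $1-\epsilon$ when it does worse than the best junta on a sample, and by $1+\epsilon$ when it does better. Lemma 2 shows that the same counting argument then applies.

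### B. Learning with $L_2$-Polynomial Regression

> **Algorithm 1: Least squares on subsets**
>
> **Input:** the $n$ samples and the parameter $k$.
>
> 1. For each $\mathcal J\subseteq[d]$ of size $k$, let $\hat p_{\mathcal J}$ minimize $\sum_i\big(y(i)-p(\mathbf x(i))\big)^2$ over polynomials $p$ of degree at most $k$ in the variables $x_j$, $j\in\mathcal J$.
> 2. Among the functions $\operatorname{sign}[\hat p_{\mathcal J}]$, return one, $\hat g$, with the least square loss on the sample.

The square loss of a $\pm1$-valued function is four times its number of mistakes, so step 2 picks the candidate with the fewest mistakes. The bounds below hold for every choice of minimizers in both steps.

**Theorem 1.** *For every $D$, every $n\geq1$ and every $\epsilon\in(0,1)$, the output of Algorithm 1 satisfies*

$$
\mathbb P\{\mathcal L_D(\hat g)\ge\mathrm{opt}+\epsilon\}\le M(1-\epsilon^2)^{n/2}. \tag{2}
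$$

*Consequently, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathcal L_D(\hat g)\le\mathrm{opt}+\sqrt{\frac{2\log(M/\delta)}{n}}\le\mathrm{opt}+\sqrt{\frac{2m}{n}}+2\sqrt{\frac{\log(1/\delta)}{2n}}. \tag{3}
$$

*The algorithm can be implemented in time $O(nd^k)$.*

To compare (3) with the asymptotic bound (1), let $n\ge em$, so that $\log(n/m)\ge1$. The term $\sqrt{2m/n}$ improves on the $O(\cdot)$ term of (1). If $\log(1/\delta)=O(m\log(n/m))$, that $O(\cdot)$ term also absorbs the last term of (3), and (1) follows as printed. This range includes every fixed $\delta$ and every $\delta\ge n^{-O(1)}$.

### C. Fourier-Based Learning Algorithm

The second algorithm of HS replaces $\hat p_{\mathcal J}$ with

$$
\hat f^{\mathcal J}=\sum_{\mathcal S\subseteq\mathcal J}\hat a_{\mathcal S}\chi_{\mathcal S},\qquad
\chi_{\mathcal S}(\mathbf x)=\prod_{j\in\mathcal S}x_j,\qquad
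\hat a_{\mathcal S}=\frac1{2^dn}\sum_{i=1}^ny(i)\chi_{\mathcal S}(\mathbf x(i)).
$$

It returns the function $\operatorname{sign}[\hat f^{\mathcal J}]$ with the fewest mistakes, so its selection rule needs no correction.

**Theorem 2.** *Every output of the Fourier algorithm is a possible output of Algorithm 1 on the same sample. In particular, the Fourier algorithm satisfies (2) and (3).*

## III. Main Technical Results

### A. Rounding the Least-Squares Fit

Fix a set $\mathcal J$ of $k$ coordinates. Their values partition the cube into $2^k$ *cells*.

**Lemma 1.** *Among all $\pm1$-valued functions of the coordinates in $\mathcal J$, the function $\operatorname{sign}[\hat p_{\mathcal J}]$ makes the fewest mistakes.*

*Proof.* The cell with values $(z_j)_{j\in\mathcal J}$ has indicator $\prod_{j\in\mathcal J}(1+z_jx_j)/2$, a polynomial of degree $k$. The regression is therefore free to choose its value on each cell separately. Cells without samples contribute nothing. On a cell with $N\ge1$ samples whose labels sum to $s$, the value $t$ has square loss

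$$
N-2st+Nt^2 .
$$

Over the reals, the unique minimizer is $s/N$, so this is the value of $\hat p_{\mathcal J}$. Over $\{-1,1\}$, where the square loss is four times the number of mistakes, a minimizer is $\operatorname{sign}[s]=\operatorname{sign}[s/N]$. ∎

### B. From Mistakes to Loss

**Lemma 2.** *Let $\mathcal H$ be a finite set of predictors, and fix $h^*\in\mathcal H$ and $\epsilon\in(0,1)$. Suppose $\hat g\in\mathcal H$ is chosen from the sample and never makes more mistakes than $h^*$. Then*

$$
\mathbb P\{\mathcal L_D(\hat g)\ge\mathcal L_D(h^*)+\epsilon\}\le|\mathcal H|\,(1-\epsilon^2)^{n/2}.
$$

*Proof.* Call $h\in\mathcal H$ *bad* if $\mathcal L_D(h)\ge\mathcal L_D(h^*)+\epsilon$. Let $e_i(h)\in\{0,1\}$ indicate a mistake of $h$ on sample $i$, and define the positive weight

$$
W(h)=\prod_{i=1}^n\Big(1+\epsilon\big[e_i(h^*)-e_i(h)\big]\Big).
$$

For a fixed bad $h$, the factors are independent, and each has mean at most $1-\epsilon^2$. Thus $\mathbb E[W(h)]\le(1-\epsilon^2)^n$.

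Now compare $\hat g$ with $h^*$. Say that only $h^*$ errs on $a$ samples and only $\hat g$ errs on $b$ samples. By assumption $b\le a$, and hence $b\le n/2$. Therefore

$$
W(\hat g)=(1+\epsilon)^a(1-\epsilon)^b\ge(1-\epsilon^2)^b\ge(1-\epsilon^2)^{n/2}.
$$

Whenever $\hat g$ is bad, its weight is one of the terms of $\sum_{h\text{ bad}}W(h)$. Taking expectations gives

$$
(1-\epsilon^2)^{n/2}\,\mathbb P\{\hat g\text{ is bad}\}\le\sum_{h\text{ bad}}\mathbb E[W(h)]\le|\mathcal H|\,(1-\epsilon^2)^n .
$$

Dividing by $(1-\epsilon^2)^{n/2}$ proves the lemma. ∎

### C. Proof of Theorem 1

Let $h^*$ be a $k$-junta with loss $\mathrm{opt}$, and let $\mathcal J^*$ be a set of $k$ coordinates that determines it. By step 2, $\hat g$ makes no more mistakes than $\operatorname{sign}[\hat p_{\mathcal J^*}]$. By Lemma 1, that function makes no more mistakes than $h^*$. Since $\hat g$ is itself a $k$-junta, Lemma 2 gives (2).

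For (3), put $\epsilon=\sqrt{2\log(M/\delta)/n}$. If $\epsilon\ge1$, the first inequality is trivial. Otherwise it follows from (2), because $M(1-\epsilon^2)^{n/2}\le Me^{-n\epsilon^2/2}=\delta$. The second inequality uses $\log M\le m$ and $\sqrt{u+v}\le\sqrt u+\sqrt v$.

For the running time, take $\hat p_{\mathcal J}=0$ on cells without samples. For each $\mathcal J$, a radix sort groups the samples by cell in $O(nk)$ steps. This yields the values $s/N$ and the number of mistakes. Including the truth table of $\hat g$, the total cost is $O\big(nk\binom dk+2^k\big)=O(nd^k)$. ∎

### D. Proof of Theorem 2

For any two points of the cube,

$$
\sum_{\mathcal S\subseteq\mathcal J}\chi_{\mathcal S}(\mathbf x)\chi_{\mathcal S}(\mathbf x')=\prod_{j\in\mathcal J}(1+x_jx'_j).
$$

This equals $2^k$ if the points share a cell and $0$ otherwise. Hence $\hat f^{\mathcal J}=2^{k-d}s/n$ on a cell with label sum $s$. It therefore has the same sign everywhere as the fit $\hat p_{\mathcal J}$ that vanishes on cells without samples. ∎

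## IV. Necessity of the Two Corrections

The results of this section are not used in the proofs above. They show that the literal statement of HS cannot be proved.

**Selecting the subset:** The pseudocode of HS compares the square losses of the polynomials before rounding. This amounts to ranking subsets by Gini impurity, which is known to differ from ranking by classification error (Breiman et al., 1984). The pseudocode also does not explicitly restrict $\hat p_{\mathcal J}$ to the variables in $\mathcal J$, so we treat both readings.

**Proposition 1.** *Let $d=2$ and $k=1$. For each rule below, there is a distribution under which the output has loss at least $\mathrm{opt}+1/10$ with probability tending to one as $n\to\infty$.*

*(a) Return the sign of the polynomial $\hat p_{\mathcal J}$ with the least empirical square loss.*

*(b) Return the sign of the least-squares polynomial of degree at most $k$ in all $d$ variables.*

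The proof is in Appendix A.

**The confidence term:** The next result shows that no learner can improve the exponential rate in (2) or the factor $2$ in the last term of (3).

**Proposition 2.** *Fix $d$, $k$ and any learner, possibly randomized. For each $\epsilon\in(0,1)$ and even $n$, there is a distribution $D$ for which the output $g$ satisfies*

$$
\mathbb P\{\mathcal L_D(g)\ge\mathrm{opt}+\epsilon\}\ge\frac{(1-\epsilon^2)^{n/2}}{2(n+1)}. \tag{4}
$$

*Suppose further that, for all $D$ and $\delta$ and all large $n$, the learner has loss at most $\mathrm{opt}+r_n+c\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$, where $r_n\to0$ is independent of $D$ and $\delta$. Then $c\ge2$.*

The proof, in Appendix B, is the standard comparison of two biased coins; see Anthony and Bartlett (1999, Chapter 5) for arguments of this kind.

## Conclusion

Least squares learns juntas because a regression on $k$ coordinates splits into one scalar problem per cell, where rounding is optimal. A weighted count of the bad juntas then converts training error into true loss. Together, these two steps prove the corrected theorem of HS and their Fourier guarantee without any imported theorem, and with the best possible distribution-free exponent.

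## Appendix A: Proof of Proposition 1

(a) Let $D$ be the following distribution.

| $(x_1,x_2,y)$ | $(1,1,1)$ | $(1,-1,1)$ | $(1,-1,-1)$ | $(-1,-1,-1)$ |
|---|---|---|---|---|
| Probability | $0.4$ | $0.3$ | $0.2$ | $0.1$ |

The junta $x_1$ has loss $0.2$. Every predictor depending only on $x_2$ has loss at least $0.3$, because each label has mass $0.3$ on the cell $x_2=-1$.

A cell whose two labels have masses $u$ and $v$ contributes $4uv/(u+v)$ to the minimum expected square loss. The minima for $\mathcal J=\{1\}$ and $\mathcal J=\{2\}$ are therefore

$$
\frac{4(0.7)(0.2)}{0.9}=\frac{28}{45}\qquad\text{and}\qquad\frac{4(0.3)(0.3)}{0.6}=\frac{27}{45}.
$$

The empirical masses converge to the true ones by the law of large numbers. So rule (a) selects $\{2\}$ with probability tending to one, and its excess loss is then at least $0.1$.

(b) Give $\mathbf x=(1,1)$ mass $2/5$ and each other point mass $1/5$, and let $Y=X_1X_2$. For $p=(1+x_1+x_2)/7$, all four points satisfy

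$$
\mathbb P\{\mathbf X=\mathbf x\}\,\big(x_1x_2-p(\mathbf x)\big)=\tfrac{8}{35}\,x_1x_2 .
$$

The residual is thus orthogonal under $D$ to $1$, $x_1$ and $x_2$, so $p$ is the population least-squares fit. The Gram matrix of these three functions is invertible, and hence the empirical fit converges to $p$ almost surely.

Since $p$ has no zero on $\{-1,1\}^2$, the two fits eventually have the same sign. That sign is wrong on all three points of mass $1/5$, which gives loss $3/5$. The constant predictor $1$ has loss $2/5$. ∎

## Appendix B: Proof of Proposition 2

Let $D_+$ and $D_-$ put $\mathbf X$ at a single point $\mathbf x_0$, with $\mathbb E[Y]=\epsilon$ and $\mathbb E[Y]=-\epsilon$ respectively. In both cases $\mathrm{opt}=(1-\epsilon)/2$. Either value of $g(\mathbf x_0)$ has loss $\mathrm{opt}+\epsilon$ under one of the two distributions.

Each label sequence with exactly $n/2$ positive labels has probability $2^{-n}(1-\epsilon^2)^{n/2}$ under both distributions. There are $\binom n{n/2}\ge2^n/(n+1)$ such sequences. Given the sequence, the learner's output has the same law in both cases. The two failure probabilities therefore sum to at least $(1-\epsilon^2)^{n/2}/(n+1)$, which proves (4).

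For the second claim, let $\delta_n$ be half the right-hand side of (4). The assumed guarantee is compatible with (4) only if

$$
r_n+c\sqrt{\frac{\log(1/\delta_n)}{2n}}\ge\epsilon .
$$

Letting $n\to\infty$ through even values gives $\frac c2\sqrt{-\log(1-\epsilon^2)}\ge\epsilon$. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $c\ge2$. ∎
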